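# Global trainability and a width threshold for the quantum sequential scattering model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum sequential scattering model (QSSM) learns an $n$-qubit state layer by layer, matching reduced density matrices in Hilbert–Schmidt distance. Its original analysis assumes perfectly trained layers and examines gradients only at random initialization. We remove both restrictions for layers that range over the full unitary group. Let the target have Schmidt ranks at most $r$, and let $\varepsilon\ge2^{-n}$. At layer width $\log_2(nr)+O(1)$, every sequence of approximate second-order stationary points, with a suitable inverse-polynomial tolerance, has infidelity at most $\varepsilon$. No condition on the Schmidt coefficients is needed. With ideal gates, swap-test training therefore succeeds in time $\mathrm{poly}(n,r,1/\varepsilon)$ from any initialization. With $\log_2\log_2(nr/\varepsilon)+O(1)$ more qubits per layer, any pure or mixed target is learned to infidelity $7\tau_r+\varepsilon$, where $\tau_r$ is its optimal rank-$r$ truncation error. The width is nearly optimal for this cost. For $4\le r\le\mathrm{poly}(n)$, a guarantee at inverse-polynomial training accuracy requires width $\log_2(nr)-\log_2\log_2n-O(1)$.

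## I. Introduction

A generative model is useful only if it can be fitted to data. For quantum neural networks that generate quantum states, fitting is obstructed by barren plateaus [2] and by poor local minima [3].

Jing, Liu, Ren and Wang [1] introduced the QSSM to avoid the first obstacle. It is a sequential circuit [4] whose $k$-th layer is trained to reproduce the target on the first $k$ qubits. They show that layers of width $O(\log r)$ reproduce a target with Schmidt ranks at most $r$, provided every layer is trained perfectly. They also estimate the gradient variance of a random layer. This leaves open whether training converges and whether its errors stay small over $n$ layers. A performance guarantee for truncated learning is posed there as an open problem.

Related work does not answer these questions. Gradient variances have been bounded for other variational schemes for matrix product states [5,6]. Zhang et al. [7] prove that the distribution of local energy minima of such states does not depend on the orthogonality center, but need further conditions to exclude poor minima for sums of local terms. Even a benign landscape need not give efficient training [8]. Gradient methods for tensor network tomography are known to converge from a sufficiently accurate initial estimate [9]. Matrix product states can also be learned efficiently by disentangling and local tomography [10], with agnostic extensions [11,12], but those results do not concern variational training.

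This work proves that the QSSM cost can be trained globally in polynomial time, and determines the width this requires up to an additive $\log_2\log_2n+O(1)$. To our knowledge, it is the first such guarantee for variational state learning that covers all low-Schmidt-rank targets and all initializations.

We use Lagrange multipliers and spare rank as in the theory of Burer–Monteiro factorizations [13,14], where averaging over test directions is also standard [15]. Our summation of truncation errors follows the approach of [10] and [11, Appendix B]. The new ingredient is that stationarity transports the relevant error from one layer to the next through a positive, trace-preserving map.

Section II fixes notation and Section III states the results. Section IV gives the training algorithm, and Section V discusses limitations. Proofs are in the Supplementary Material.

## II. Preliminaries

### A. Quantum state learning

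We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, and $T_{(+)}$ for the positive part of a Hermitian matrix $T$. The fidelity is $F(\sigma,\rho)=\|\sqrt\sigma\sqrt\rho\|_1$ and the infidelity is $1-F^2$.

The target $\rho$ is a pure or mixed $n$-qubit state, and $\rho_k$ is its marginal on the first $k$ qubits. Following [1], its rank sequence is $(\operatorname{rank}\rho_k)_{k\le n}$. For pure states these are the Schmidt ranks. For $1\le r\le2^n$, the optimal truncation error is
$$\tau_r=\min\{1-F(\rho',\rho)^2:\ \operatorname{rank}\rho'_k\le r\text{ for all }k\le n\}.$$

### B. Scattering layers

Fix a width $w=m+1$ and put $s=2^m$. Registers $q_1,\dots,q_{n+m}$ start in $|0\rangle$. Layer $k\le n$ applies a unitary $U_k$ to $q_k,\dots,q_{k+m}$. Let $\sigma_k$ be the resulting state of $q_1,\dots,q_k$, which later layers do not change. With earlier layers frozen, $U_k$ is trained on the cost of [1],
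$$C_k(U_k)=\|\sigma_k-\rho_k\|_2^2 .$$
The output is $\sigma_n$.

Unlike [1], we keep the width constant and discard $m$ ancillas at the end. Appendix D removes the ancillas for pure targets.

**Definition 1.** The layer $U_k$ is *$\zeta$-stationary* if, for every anti-Hermitian $\Gamma$ with $\|\Gamma\|_2=1$, the function $f(t)=C_k(e^{t\Gamma}U_k)$ satisfies $|f'(0)|\le\zeta$ and $f''(0)\ge-\zeta$.

Every local minimum is $0$-stationary.

## III. Main Results

We prove **(1)** that exact training has no traps at width $\lceil\log_2r\rceil+2$, **(2)** an error bound for inexact training on arbitrary targets, **(3)** polynomial-time learning from any initialization, and **(4)** a nearly matching lower bound on the width.

### A. Effectiveness of local training

One qubit beyond the representational width $\lceil\log_2r\rceil+1$ lets local optimality replace the perfect-learning assumption.

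**Proposition 1.** *Let the rank sequence of $\rho$ be bounded by $r$, and let $s\ge2r$. If every layer is $0$-stationary, then $\sigma_n=\rho$.*

This follows from the standard rank-deficiency argument [13]. It gives no information at finite precision. The obvious induction, which passes back and forth between fidelity and Hilbert–Schmidt distance, takes a square root of the error at every layer.

### B. Trainability at finite precision

**Theorem 2.** *Let $\rho$ be any $n$-qubit state, $0<\zeta<1$ and $L=\log_2(1/\zeta)$. Suppose $s\ge2000\,rL$. If every layer is $\zeta$-stationary, then*
$$1-F(\sigma_n,\rho)^2\le\big(6\tau_r+12ns^2\zeta^{1/6}\big)\exp\!\Big(\frac{2000\,nrL}{s}\Big).\tag{1}$$

A variance estimate describes a typical initial point. Theorem 2 applies to every circuit: if the infidelity exceeds the right side of (1), some layer has slope or negative curvature larger than $\zeta$.

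**Corollary 3.** *There is an absolute integer constant $C$ with the following property. Let $0<\varepsilon,\delta<1/2$. From any initialization and with ideal gates, Algorithm 1 with a suitable $\zeta$ uses $\mathrm{poly}(n,r,1/\varepsilon,\log(1/\delta))$ copies and time. With probability at least $1-\delta$ it achieves:*

*(a) infidelity at most $\varepsilon$, if the rank sequence of $\rho$ is bounded by $r$ and $w=\lceil\log_2[r(n+\log_2(1/\varepsilon))]\rceil+C$;*

*(b) infidelity at most $7\tau_r+\varepsilon$, for arbitrary $\rho$, if $w=\lceil\log_2[nr\log_2(nr/\varepsilon)]\rceil+C$.*

Part (b) is a guarantee for truncated learning of the kind requested in [1]. Its approximation factor does not depend on $n$.

### C. The necessary width

The exponential factor in (1) cannot be removed.

**Theorem 4.** *Let $4\le r\le s=2^m$ be powers of two, $n\ge2m+1$ and $0<\varepsilon_0<1/2$. There are a pure target with Schmidt ranks at most $r$ and a first layer of cost $2\varepsilon_0$ such that every choice of exact global minimizers for the later layers gives*
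$$1-F(\sigma_n,\rho)^2\ge\min\Big\{\frac12,\ \varepsilon_0\Big(1+\frac r{8s}\Big)^{\lfloor(n-2m-1)/4\rfloor}\Big\}.$$
*The first layer is $31\varepsilon_0^{1/3}$-stationary. The same conclusion holds for the tapered widths of [1] with $w_{\max}=m+1$.*

Let $4\le r\le\mathrm{poly}(n)$. At the representational width $s=r$, a single training error can be amplified exponentially in $n$. To guarantee infidelity below $1/2$ at inverse-polynomial accuracy, one needs $nr/s=O(\log n)$, that is,
$$w\ge\log_2(nr)-\log_2\log_2n-O(1).$$
By Corollary 3(a), width $\log_2(nr)+O(1)$ suffices.

## IV. Training the model

The algorithm combines gradient steps and negative-curvature steps on the unitary group, as in [16]. Theorem 2 applies equally to any other optimizer that reaches stationarity.

> **Algorithm 1.** *Input:* copies of $\rho$, a width $w$, a tolerance $\zeta$, and arbitrary initial layers. Put $t=\zeta/80$ and $\Delta=\zeta^3/76800$.
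>
> For $k=1,\dots,n$, repeat:
> 1. Estimate the gradient and Hessian of $\Gamma\mapsto C_k(e^\Gamma U_k)$ at $0$ to within $\zeta/4$, in Euclidean and operator norm respectively.
> 2. Let $\Gamma_1$ be the normalized gradient estimate (any unit direction if it vanishes). Let $\Gamma_2$ be a lowest unit eigenvector of the Hessian estimate.
> 3. Estimate $C_k$ to within $\Delta/6$ at $U_k$ and at the four points $e^{\pm t\Gamma_i}U_k$.
> 4. If some estimated decrease is at least $2\Delta/3$, move to that point. Otherwise freeze $U_k$ and go to the next layer.
>
> *Output:* $U_n\cdots U_1$.

### A. Cost function evaluation

Up to a constant, $C_k=\operatorname{Tr}\sigma_k^2-2\operatorname{Tr}\sigma_k\rho_k$. Both terms are estimated by swap tests, which are the only use made of the target. Each layer can be synthesized from $O(s^2)$ CNOT and single-qubit gates [17].

### B. Gradient and curvature evaluation

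The two terms are expectations of norm-at-most-one observables in two copies and one copy of the model state. Hence the function $f$ of Definition 1 satisfies $|f^{(p)}|\le4^p+2^{p+1}$. In particular,
$$0\le f\le2,\qquad|f''|\le24,\qquad|f'''|\le80.\tag{2}$$
Step 1 can therefore be done by finite differences along the $4s^2$ normalized Pauli directions and their normalized pairwise sums. Step size $\Theta(\zeta/s^2)$ and cost accuracy $\Theta(\zeta^3/s^6)$ suffice.

## V. Conclusion and Discussion

The QSSM has two different width thresholds. About $\log_2r$ qubits suffice to represent the target and to train it exactly. About $\log_2(nr)$ qubits are necessary and sufficient for worst-case training at inverse-polynomial accuracy.

The constants and polynomial degrees are large, and we do not improve the copy complexity of tomography. Stationarity is taken on the whole unitary group, so a particular hardware-efficient parametrization may have additional traps. It remains open whether Proposition 1 holds at $s=r$, and whether the factor $L$ in the exponent of (1) is needed.

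## References

1. M. Jing, G. Liu, H. Ren, X. Wang, *Quantum sequential scattering model for quantum state learning*, arXiv:2310.07797.
2. J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).
3. E. R. Anschuetz, B. T. Kiani, Nat. Commun. **13**, 7760 (2022).
4. C. Schön et al., Phys. Rev. Lett. **95**, 110503 (2005).
5. A. Basheer, Y. Feng, C. Ferrie, S. Li, H. Pashayan, arXiv:2409.10055.
6. R. Mansuroglu, N. Schuch, arXiv:2504.21298.
7. H.-K. Zhang, C. Zhu, S. Liu, S.-X. Zhang, T. Xiang, arXiv:2606.09988.
8. Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson, arXiv:2609.13057.
9. Z. Qin et al., arXiv:2410.02583; J.-F. Cai, J. Li, X. Zhang, Y. Zhang, arXiv:2605.04533.
10. M. Cramer et al., Nat. Commun. **1**, 149 (2010).
11. A. Bakshi et al., *Learning the closest product state*, arXiv:2411.04283.
12. M. C. Caro, N. McHugh, S. Strelchuk, arXiv:2609.04165; C. Cedillo Vayson de Pradenne, J. Cotler, arXiv:2609.30148.
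13. S. Burer, R. Monteiro, Math. Program. **103**, 427 (2005); M. Journée et al., SIAM J. Optim. **20**, 2327 (2010).
14. N. Boumal, V. Voroninski, A. S. Bandeira, arXiv:1804.02008; R. Y. Zhang, arXiv:2207.01789.
15. A. D. McRae, N. Boumal, SIAM J. Optim. **34**, 1427 (2024).
16. N. Boumal, P.-A. Absil, C. Cartis, IMA J. Numer. Anal. **39**, 1 (2019).
17. V. V. Shende, S. S. Bullock, I. L. Markov, IEEE Trans. CAD **25**, 1000 (2006).

# Supplementary Material

## Appendix A: Preliminaries on matrix notation

At layer $k$, let $B$ denote the qubit $q_k$. If a matrix $Y$ has rows indexed by $(a,b)\in A\times B$ and columns indexed by $e$, let $\tilde Y$ be the same array with rows $a$ and columns $(b,e)$. Vectors are treated as one-column matrices. **Tensor factors $I_B$ are suppressed throughout.** For $M$ acting on $A$ and $H$ acting on the columns,
$$\operatorname{Tr}_B(YY'^\dagger)=\tilde Y\tilde Y'^\dagger,\qquad Y^\dagger Y'=\operatorname{Tr}_B(\tilde Y^\dagger\tilde Y'),\qquad\widetilde{MYH}=M\tilde YH .$$
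Averaging over the four Pauli operators on $B$ shows that
$$T\le2\operatorname{Tr}_BT\qquad\text{for }T\ge0\text{ on }A\otimes B.\tag{A1}$$

Write the model state after layer $k$ as a $2^k\times s$ matrix $\Psi_k$. Fix a purification $\phi$ of $\rho$, and write it as a matrix $\Phi_k$ whose rows are indexed by the first $k$ qubits. Then
$$\sigma_k=\Psi_k\Psi_k^\dagger,\quad\rho_k=\Phi_k\Phi_k^\dagger,\quad\tilde\Phi_k=\Phi_{k-1},\quad\tilde\Psi_k=\Psi_{k-1}V_k,$$
where $V_k=(I_s\otimes\langle0|)U_k^{T}$ satisfies $V_kV_k^\dagger=I_s$. After renaming $\Gamma^T$ as $\Gamma$, the variations in Definition 1 are $V_k\mapsto V_ke^{t\Gamma}$.

Put $c_k=\Psi_k^\dagger\Psi_k$ and $\Omega_k=\Psi_k^\dagger\Phi_k$. Bold letters denote matrices before the partial trace over $B$:
$$\mathbf c_k=V_k^\dagger c_{k-1}V_k,\quad\mathbf\Omega_k=V_k^\dagger\Omega_{k-1},\quad c_k=\operatorname{Tr}_B\mathbf c_k,\quad\Omega_k=\operatorname{Tr}_B\mathbf\Omega_k .$$
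In this notation,
$$C_k=\operatorname{Tr}c_k^2-2\|\Omega_k\|_2^2+\operatorname{Tr}\rho_k^2,\qquad F(\sigma_k,\rho_k)=\|\Omega_k\|_1.\tag{A2}$$

We also need a second-variation formula. Let $\tilde X(t)=\tilde Xe^{t\Gamma}$, and let $\hat\rho$ on $A\otimes B$ and $M$ on $A$ be Hermitian. Put
$$S=\hat\rho+M-XX^\dagger,\quad\tilde Y=\tilde X\Gamma,\quad\tilde Y_2=\tilde X\Gamma^2,\quad D=YX^\dagger+XY^\dagger .$$
The second derivative of $X(t)X(t)^\dagger$ at $0$ is $2YY^\dagger+Y_2X^\dagger+XY_2^\dagger$. It is orthogonal to $M$, because $\operatorname{Tr}_BX(t)X(t)^\dagger$ is constant. Therefore
$$\frac{d^2}{dt^2}\Big|_{0}\|X(t)X(t)^\dagger-\hat\rho\|_2^2=2\|D\|_2^2-4\operatorname{Tr}Y^\dagger SY-4\operatorname{Re}\operatorname{Tr}X^\dagger SY_2.\tag{A3}$$

## Appendix B: Effectiveness of local training

*Proof of Proposition 1.* Assume inductively that $\sigma_{k-1}=\rho_{k-1}$. Let $A$ be the support of this state, and let $X$ be $\Psi_k$ with its rows restricted to $A\otimes B$.

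The matrix $\tilde X$ has full row rank, and the unitary group acts transitively on the solutions of $\tilde X\tilde X^\dagger=\rho_{k-1}$. So the available directions are exactly the $Y$ with $\operatorname{Tr}_BD=0$. First-order stationarity gives a Hermitian multiplier $M$ such that $S=\rho_k+M-\sigma_k$ satisfies $SX=0$.

If $X$ has full row rank, then $S=0$. Otherwise $\operatorname{rank}X<2r\le s$, so $Xv=0$ for some unit vector $v$. Every $Y=yv^\dagger$ then has $D=0$, and (A3) gives $S\le0$.

In both cases $\operatorname{Tr}M(\sigma_k-\rho_k)=0$ and $S\sigma_k=0$. Hence $\|\sigma_k-\rho_k\|_2^2=\operatorname{Tr}S\rho_k\le0$. ∎

## Appendix C: Trainability at finite precision

We prove Theorem 2. Write $\tau=\tau_r$ and $\xi=ns\zeta^{1/6}$. The claim is trivial if $\xi>1/10$, so assume $\xi\le1/10$. Set
$$\eta=\zeta^{2/3},\qquad j=3ns\eta,\qquad\beta=3\sqrt j,\qquad d=3n\sqrt s\,\beta .$$
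Direct substitution gives $L\ge19$ and
$$j\le3\xi^4,\quad d\le16\xi^2,\quad j+d\le2\xi,\quad\sqrt{s\beta}\le2.3\,\xi,\quad\lceil\log_2(6/\eta)\rceil\le L.\tag{C1}$$

### 1. Padding the bond

The matrices $c_k$ may be nearly singular. For the analysis only, we add a small weight at each layer and let the later layers transport it:
$$J_0=\eta I_s,\qquad\mathbf J_k=V_k^\dagger J_{k-1}V_k+\eta I_{2s},\qquad J_k=\operatorname{Tr}_B\mathbf J_k .$$
Put $K_k=c_k+J_k$ and $\mathbf K_k=\mathbf c_k+\mathbf J_k=V_k^\dagger K_{k-1}V_k+\eta I$. Since $\operatorname{Tr}J_k=(2k+1)s\eta\le j$, both matrices have spectrum in $[\eta,2]$. Define
$$G_k=K_k^{-1/2}\Psi_k^\dagger,\qquad W_k=G_k\Phi_k=K_k^{-1/2}\Omega_k,\qquad P_k=W_kW_k^\dagger .$$
The map $G_k$ is a contraction, and $P_k$ plays the role of the target compressed to the support of the model. We track the lost weight, the deficit and the smallest bond weight:
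$$\ell_k=1-\operatorname{Tr}P_k,\qquad d_k=\operatorname{Tr}(P_k-K_k)_{(+)},\qquad\mu_k=\lambda_{\min}(K_k).$$
Since $P_0=c_0/(1+\eta)$, we have $d_0=0$ and $\ell_0\le\eta$.

Fix $k\ge1$ and drop this index. On $A\otimes B$ with $A=\mathbb C^{2s}$, define
$$\tilde X=\mathbf K^{1/2},\qquad\tilde Z=\mathbf K^{-1/2}\mathbf\Omega,\qquad\hat\sigma=XX^\dagger,\qquad\hat\rho=ZZ^\dagger .$$
Then $X^\dagger X=K$ and $X^\dagger Z=\Omega$. The contraction
$$a=\mathbf K^{-1/2}V^\dagger K_{k-1}^{1/2}=V^\dagger\big[K_{k-1}(K_{k-1}+\eta)^{-1}\big]^{1/2}$$
satisfies $\tilde Z=aW_{k-1}$. Thus $\operatorname{Tr}_B\hat\rho=aP_{k-1}a^\dagger$, while $\operatorname{Tr}_B\hat\sigma=\mathbf K\ge aK_{k-1}a^\dagger$. It follows that
$$\operatorname{Tr}\big(\operatorname{Tr}_B\hat\rho-\operatorname{Tr}_B\hat\sigma\big)_{(+)}\le d_{k-1}.\tag{C2}$$

For $0\le\theta\le1$, put
$$\Pi_\theta=X(K+\theta)^{-1}X^\dagger,\quad Q_\theta=I-\Pi_\theta,\quad N_\theta=\operatorname{Tr}_B\Pi_\theta=\mathbf K^{1/2}(K+\theta)^{-1}\mathbf K^{1/2}.$$
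Here $\Pi_0$ is the support projector of $\hat\sigma$. Also $0\le\Pi_\theta\le\Pi_0$ and $\eta/3\le N_\theta\le2$.

### 2. The stationarity conditions

**Lemma S1.** *There is a Hermitian $M$ on $A$ such that $S=\hat\rho+M-\hat\sigma$ satisfies $\|S\Pi_0\|_2\le\beta$. Moreover, for anti-Hermitian $\Gamma$, with $\tilde Y=\mathbf K^{1/2}\Gamma$ and $D=YX^\dagger+XY^\dagger$,*
$$\operatorname{Tr}Y^\dagger SY\le\tfrac12\|D\|_2^2+4\beta\|\Gamma\|_2^2.\tag{C3}$$

*Proof.* Split $\mathbf cc-\mathbf\Omega\Omega^\dagger=H+g$ into its Hermitian and anti-Hermitian parts. By (A2), $f'(0)=-4\operatorname{Tr}\Gamma g$, so $\|g\|_2\le\zeta/4$.

Take $M=\mathbf K^{-1/2}H\mathbf K^{-1/2}$. The matrix $(\hat\sigma-\hat\rho)X=XK-Z\Omega^\dagger$ reshapes to $\mathbf K^{-1/2}(\mathbf KK-\mathbf\Omega\Omega^\dagger)$. Hence
$$\widetilde{SX}=-\mathbf K^{-1/2}(g+\mathbf cJ+\mathbf JK).$$
From $\mathbf c,\mathbf J\le\mathbf K$ and $J\le K$ we get
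$$\|\mathbf K^{-1/2}\mathbf c\|_2\le1,\qquad\|\mathbf K^{-1/2}\mathbf J\|_2\le\sqrt j,\qquad\|JK^{-1/2}\|\le\sqrt j .$$
Therefore $\|S\Pi_0\|_2=\|SXK^{-1/2}\|_2\le\zeta/(4\eta)+\sqrt j+\sqrt{2j}\le\beta$.

Along the variation, put $J(t)=\operatorname{Tr}_B(e^{-t\Gamma}\mathbf Je^{t\Gamma})$. Then $X(t)^\dagger X(t)=c(t)+J(t)$ and $X(t)^\dagger Z=\Omega(t)$, so
$$\|X(t)X(t)^\dagger-\hat\rho\|_2^2=f(t)+\operatorname{Tr}\big[2c(t)J(t)+J(t)^2\big]+\text{const}.$$
The $p$-th derivatives of $c(t)$ and $J(t)$ have trace norms at most $(2\|\Gamma\|_2)^p$ and $j(2\|\Gamma\|_2)^p$. Thus the left side of (A3) is at least $-(\zeta+48j)\|\Gamma\|_2^2$. Also $|\operatorname{Tr}X^\dagger SY_2|\le2\beta\|\Gamma\|_2^2$. Since $\zeta/4+12j\le2\beta$, (C3) follows. ∎

### 3. The deficit is not amplified

**Lemma S2.** *Fix $\theta\in[0,1]$ and drop it as a subscript. Put $e=d_{k-1}+2\sqrt s\beta+s\theta/4$ and $T_+=\operatorname{Tr}_B(Q\hat\rho Q)$. There are $M_\pm\ge0$ on $A$ such that:*

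1. *$M\ge M_+-M_-$ and $\operatorname{Tr}NM_-\le e$;*
2. *$S_+:=Q(\hat\rho+M_+)Q$ satisfies $\operatorname{Tr}_BS_+=2M_+$ and $S\ge S_+-6eN^{-1}$;*
3. *$NM_++M_+N\ge T_+$.*

*Furthermore $d_k\le d_{k-1}+3\sqrt s\beta$, and so $d_k\le3k\sqrt s\beta\le d$ for all $k\le n$.*

*Proof.* Consider $\mathcal A(T)=2T-\operatorname{Tr}_B(QTQ)$ on Hermitian matrices on $A$. The map $T\mapsto\frac12\operatorname{Tr}_B(QTQ)$ is positive and sends $I$ to at most $I-N/2\le(1-\eta/6)I$. By the Neumann series, $\mathcal A$ is invertible and $\mathcal A^{-1}$ is a positive map.

Write
$$S=Q(\hat\rho+M)Q+\Xi,\qquad\Xi=\Pi S+QS\Pi-Q\hat\sigma Q .$$
The matrix $\Pi=\Pi_0\Pi$ has rank $s$, and $Q\hat\sigma Q\le\theta\Pi_0/4$. By Lemma S1, $\|\Xi\|_1\le2\sqrt s\beta+s\theta/4$. Taking the partial trace and using (C2),
$$\mathcal A(M)=T_++\operatorname{Tr}_B(\hat\sigma-\hat\rho)+\operatorname{Tr}_B\Xi\ \ge\ T_+-T_-$$
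for some $T_-\ge0$ with $\operatorname{Tr}T_-\le e$.

Set $M_\pm=\mathcal A^{-1}(T_\pm)\ge0$. Positivity gives $M\ge M_+-M_-$. Moreover
$$\operatorname{Tr}NM_-\le\operatorname{Tr}\big[(I-Q^2)M_-\big]=\operatorname{Tr}\mathcal A(M_-)\le e,$$
where the middle trace is over $A\otimes B$. This proves item 1, and implies $M_-\le eN^{-1}$.

The identity in item 2 restates $\mathcal A(M_+)=T_+$. By (A1),
$$QM_-Q\le2\operatorname{Tr}_B(QM_-Q)=2(2M_--T_-)\le4eN^{-1}.$$
Together with $\Xi\ge-eI\ge-2eN^{-1}$, this proves item 2. Item 3 follows from $\mathcal A(M_+)=NM_++M_+N-\operatorname{Tr}_B(\Pi M_+\Pi)$.

Finally take $\theta=0$. Compressing $\hat\rho-\hat\sigma=S-M\le S+M_-$ by the isometry $XK^{-1/2}$ turns the left side into $P_k-K_k$. Hence
$$d_k\le\|\Pi_0S\Pi_0\|_1+\operatorname{Tr}N_0M_-\le d_{k-1}+3\sqrt s\beta.\qquad∎$$

### 4. A stationary layer discards little

The next lemma tests (C3) by redirecting the lightest bond direction toward a part of the target that the layer has missed.

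**Lemma S3.** $\|Q_0Z\|^2\le L(60\mu_k+450\xi)$.

*Proof.* Use Lemma S2 with $\theta=\sqrt{\beta/s}$. Let $v$ be a unit eigenvector of $K$ with eigenvalue $\mu=\mu_k$. Put $E=I_B\otimes v$ and $x=Xv$, so that $\tilde x=\mathbf K^{1/2}E$ and $|x|^2=\mu$.

For $y\in A\otimes B$, let $|y|_*^2=y^\dagger N^{-1}y$. Since $N\le2$ and $N^{-1}=\mathbf K^{-1/2}(K+\theta)\mathbf K^{-1/2}$,
$$|y|^2\le2|y|_*^2,\qquad(\mu+\theta)\,y^\dagger\mathbf K^{-1}y\le|y|_*^2,\qquad\tilde x^\dagger N^{-1}\tilde x=(\mu+\theta)I_2.\tag{C4}$$

Choose
$$\Gamma=\mathbf K^{-1/2}\tilde yE^\dagger-E\tilde y^\dagger\mathbf K^{-1/2},\qquad\text{so that}\qquad\|\Gamma\|_2^2\le4|y|_*^2/\theta .$$
With $h=\tilde x\tilde y^\dagger$, the corresponding direction is $Y=Y_0-Y_1$, where $Y_0=yv^\dagger$ and $\tilde Y_1=h\mathbf K^{-1/2}$.

The formula for $N^{-1}$ shows that $Y_1=hN^{-1}X(K+\theta)^{-1}$, and hence $Y_1X^\dagger=hN^{-1}\Pi$. As $\operatorname{Tr}_B\Pi^2\le N$,
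$$\|Y_1X^\dagger\|_2^2\le\operatorname{Tr}hN^{-1}h^\dagger\le\mu|y|_*^2,\qquad\|Y_0X^\dagger\|_2^2=\mu|y|^2\le2\mu|y|_*^2 .$$
Thus $\|D\|_2^2\le4(1+\sqrt2)^2\mu|y|_*^2\le24\mu|y|_*^2$. By (C4), both $\|N^{-1/2}Y_0\|_2$ and $\|N^{-1/2}Y_1\|_2$ are at most $|y|_*$. Now (C3) and Lemma S2(2) give
$$\operatorname{Tr}Y^\dagger S_+Y\le\kappa|y|_*^2,\qquad\kappa=12\mu+16\beta/\theta+24e .$$
By (C1), $\kappa\le12\mu+22\sqrt{s\beta}+24d\le12\mu+90\xi$.

Replacing $y$ by $iy$ changes $Y$ into $i(Y_0+Y_1)$. Averaging the two inequalities cancels the cross terms. Since $S_+\ge0$, we obtain $y^\dagger S_+y\le\kappa|y|_*^2$ for every $y$. So $S_+\le\kappa N^{-1}$, and the partial trace gives
$$M_+\le\kappa N^{-1}.\tag{C5}$$

Let $u$ be a top unit eigenvector of $T_+$. By Lemma S2(3),
$$M_+=\int_0^\infty e^{-tN}(NM_++M_+N)e^{-tN}dt\ \ge\ \|T_+\|\int_0^\infty e^{-tN}uu^\dagger e^{-tN}dt .$$
Let $N_i$ be the eigenvalues of $N$, and let $p_i$ be the squared moduli of the coordinates of $u$ in its eigenbasis. Testing on $N^{1/2}u$ and using (C5),
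$$\kappa\ge\|T_+\|\sum_{i,i'}p_ip_{i'}\frac{\sqrt{N_iN_{i'}}}{N_i+N_{i'}} .$$
By (C1), the range $[\eta/3,2]$ splits into at most $L$ intervals of ratio at most $2$. For pairs in the same interval, the fraction is at least $\sqrt2/3$. By Cauchy–Schwarz, the sum is therefore at least $\sqrt2/(3L)$.

Finally, $Q_0Q=Q_0$ and (A1) give $\|Q_0Z\|^2\le\|Q\hat\rho Q\|\le2\|T_+\|\le5L\kappa$. ∎

### 5. Proof of Theorem 2

By Uhlmann's theorem and a rescaling, there is a vector $\phi'$ with $|\phi-\phi'|^2=\tau$ whose matrices $\Phi'_k$ all have rank at most $r$.

*The smallest bond weight.* Let $\Pi'$ project onto the orthogonal complement of the range of $G_k\Phi_k'$. Its rank is at least $s-r\ge s/2$, and $\operatorname{Tr}\Pi'P_k=\|\Pi'G_k(\Phi_k-\Phi'_k)\|_2^2\le\tau$. Also
$$\operatorname{Tr}\Pi'(K_k-P_k)\le\operatorname{Tr}(K_k-P_k)+d_k\le\ell_k+j+d .$$
Consequently
$$\mu_k\le2(\ell_k+\tau+2\xi)/s.\tag{C6}$$

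*The loss at one layer.* Reshaping shows that $G_k=(XK^{-1/2})^\dagger aG_{k-1}$. Hence $G_{k-1}^\dagger G_{k-1}-G_k^\dagger G_k=\Lambda_k^\dagger\Lambda_k$, where
$$\Lambda_k=\begin{pmatrix}(I-a^\dagger a)^{1/2}G_{k-1}\\ Q_0\,aG_{k-1}\end{pmatrix}$$
acts on the first $k$ qubits. Put $\Lambda_0=(1-G_0^\dagger G_0)^{1/2}$ and $\nu_k=\|\Lambda_k\Phi_k\|^2$, so that $\nu_0\le\eta$.

Since $I-a^\dagger a=\eta(K_{k-1}+\eta)^{-1}$, the upper block contributes at most $\operatorname{Tr}[(I-a^\dagger a)P_{k-1}]\le s\eta+d\le2\xi$ to $\nu_k$. The lower block of $\Lambda_k\Phi_k$ is $Q_0Z$. Lemma S3 and (C6) give
$$\nu_k\le\frac{120L}{s}\,\omega_k,\qquad\omega_k:=\ell_k+\tau+5s\xi.\tag{C7}$$

*Summing over layers.* Let $\mathcal L$ stack $\Lambda_0,\dots,\Lambda_k$, each extended by the identity on the remaining systems. Then $\mathcal L^\dagger\mathcal L=I-G_k^\dagger G_k$, so $\mathcal L$ is a contraction and $|\mathcal L\phi|^2=\ell_k$. Because $\Lambda_i\Phi'_i$ has rank at most $r$,
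$$|\langle\Lambda_i\phi,\Lambda_i\phi'\rangle|\le\|\Lambda_i\Phi_i\|\,\|\Lambda_i\Phi'_i\|_1\le\sqrt{r\nu_i}\,|\Lambda_i\phi'| .$$
Put $b^2=r\sum_{i=0}^k\nu_i$. Writing $\phi=\phi'+(\phi-\phi')$ and using Cauchy–Schwarz,
$$\ell_k\le b|\mathcal L\phi'|+\sqrt{\ell_k\tau}\le b(\sqrt{\ell_k}+\sqrt\tau)+\sqrt{\ell_k\tau}.$$
Either $\ell_k\le\tau$, or this gives $\sqrt{\ell_k}\le\sqrt\tau+2b$. In both cases $\ell_k\le2\tau+8b^2$. With (C7) and $8r\eta\le s\xi$,
$$\omega_k\le3\tau+6s\xi+\alpha\sum_{i=1}^k\omega_i,\qquad\alpha=\frac{960\,rL}{s}\le\frac12 .$$
Induction yields $\omega_n\le(3\tau+6s\xi)(1-\alpha)^{-n}\le(3\tau+6s\xi)e^{2\alpha n}$.

*Fidelity.* At $k=n$, let $T=(P-K)_{(+)}$. Then $W^\dagger(K+T)W\ge(W^\dagger W)^2$. The function $\operatorname{Tr}\sqrt{\,\cdot\,}$ is monotone and subadditive on positive matrices, so
$$1-\ell_n\le\|K^{1/2}W\|_1+\|T^{1/2}W\|_1\le\|\Omega_n\|_1+\sqrt d .$$
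By (A2) and (C1), $1-F^2\le2(1-F)\le2(\ell_n+4\xi)\le2\omega_n$. This proves (1). ∎

## Appendix D: Analysis of the algorithm

*Proof of Corollary 3.* Suppose all estimates have the prescribed accuracy. If $U_k$ is not $\zeta$-stationary, then either $|f'(0)|\ge\zeta/2$ along $\Gamma_1$, or $f''(0)\le-\zeta/2$ along $\Gamma_2$. By (2), one of the four candidates lowers the cost by at least
$$\min\{\zeta t/2-12t^2,\ \zeta t^2/4-40t^3/3\}=\Delta .$$
So a layer is frozen only when it is $\zeta$-stationary.

Each accepted move lowers the cost by at least $\Delta/3$, so there are at most $6/\Delta$ moves per layer. We abort if this number is exceeded. By Hoeffding's inequality and a union bound, $\mathrm{poly}(n,s,1/\zeta,\log(1/\delta))$ swap tests make all estimates accurate with probability at least $1-\delta$.

For (a), take $\zeta=(\varepsilon/(12ns^2))^{12}$. Since $r\le2^n$, we have $L=O(n+\log(1/\varepsilon)+C)$. For large $C$, it follows that $s\ge\max\{2000rL,\,35000nr\}$. The exponential in (1) is then at most $\zeta^{-1/12}$, and the bound is at most $\varepsilon$.

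For (b), take $\zeta=(\varepsilon/(14ns^2))^6$. Then $L=O(\log(nr/\varepsilon)+C)$, so $s\ge13000nrL$ for large $C$. The exponential is at most $7/6$, and the bound is at most $7\tau_r+\varepsilon$. ∎

**Remark (no ancillas for pure targets).** Let $\rho$ be pure and $k=n-m-1\ge1$. Train $k$ layers as before. Theorem 2, applied to $\rho_k$, bounds $F_0=F(\sigma_k,\rho_k)$. Now train one last layer on the final $m+1$ qubits, using the $n$-qubit cost. If $F_0\ge1/2$, $\zeta\le1/(64s^2)$ and this layer is $\zeta$-stationary, the output is pure and has squared fidelity at least $F_0^2-40s^2\zeta$.

To see this, use $\rho$ as its own purification. The last cost is $2-2|\operatorname{Tr}\mathbf\Omega|^2$, where $\mathbf\Omega$ is $2s\times2s$ and $\|\mathbf\Omega\|_1=F_0$. Fix the global phase so that $z=\operatorname{Tr}\mathbf\Omega\ge0$. For unit $v$, the direction $\Gamma=ivv^\dagger$ gives
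$$z\operatorname{Re}v^\dagger\mathbf\Omega v\ge|v^\dagger\mathbf\Omega v|^2-\zeta/4 .$$
Some $v$ has $|v^\dagger\mathbf\Omega v|\ge\|\mathbf\Omega\|/2\ge1/(8s)$, so $z\ge1/(16s)$. The same inequality shows that the Hermitian part of $\mathbf\Omega$ is at least $-\zeta/(4z)$. First-order stationarity bounds the anti-Hermitian part by $\zeta/(4z)$ in $2$-norm. Hence $F_0\le z+(4s+\sqrt{2s})\zeta/(4z)\le z+20s^2\zeta$, which proves the claim.

## Appendix E: Instability of narrow layers

We prove Theorem 4 using two observations.

*A certificate of global optimality.* Let $A$ be the support of $\sigma_{k-1}$, and let $\rho'$ be the compression of $\rho_k$ to $A\otimes B$. By freedom of purification, the reachable states $\sigma_k$ are exactly the extensions of $\sigma_{k-1}$ of rank at most $s$. For any $M\ge0$ on $A$, the cost on this set equals $\|\sigma_k-(\rho'+M)\|_2^2$ plus a constant.

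Call a restriction of $\rho'+M$ to $s$ leading eigenvectors a *truncation*. By the Eckart–Young theorem, if one truncation is reachable, then every global minimizer is a truncation.

*Path projectors.* Let $v_0,\dots,v_t$ be orthonormal, with $t\ge2$. For $x\in[0,1]$, let $x_1=x,\dots,x_t=1-x$ be an arithmetic progression. The $t$ vectors
$$\sqrt{x_i}\,v_{i-1}\otimes|1\rangle+\sqrt{1-x_i}\,v_i\otimes|0\rangle$$
are orthonormal. The partial trace of their projector is diagonal. Its entries are $x$ at $v_0$ and $v_t$, and $1+(1-2x)/(t-1)$ at the other $v_i$.

### 1. The case $r=4$

The target is a product of blocks. At the end of each block we maintain
$$\sigma_k=p\,zz^\dagger+\mu\Pi,\qquad\Pi\rho_k\Pi=p\,zz^\dagger,\qquad p+s\mu=1,\tag{E1}$$
where $\Pi$ is a rank-$s$ projector whose range contains the unit vector $z$.

The first $m+1$ target qubits are $|0\rangle$. Let the first layer prepare a pure qubit state with squared overlap $1-\varepsilon_0$ with $|0\rangle$. Its cost is $2\varepsilon_0$.

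For the next $m$ layers, take $M=(\sigma_{k-1}-\operatorname{Tr}_B\rho')/2$. Then $\rho'+M$ has rank at most $s$ and is itself reachable, so it is the unique optimal state. This establishes (E1) with $s\mu=\varepsilon_0$.

Suppose (E1) holds with $p\ge1/2$. Append the target block
$$\sum_{b,c\in\{0,1\}}\sqrt{q_c/2}\;|b,c,b,c\rangle,\qquad q_1=\frac\mu{2p},\quad q_0=1-q_1,$$
whose Schmidt ranks are at most $4$. Put
$$\mu_1=\mu\frac{s-1}{s-2},\qquad\mu'=\mu\Big(1+\frac1{2s}\Big),\qquad p'=p-\frac\mu2 .$$
Since $s\ge4$ and $s\mu\le1/2$, we have $\mu<\mu_1\le3/16<(p+\mu)/2$. The four layers act as follows.

**First qubit.** Here $\rho'=\frac p2zz^\dagger\otimes I$. Take $M=\mu/2$ on $z$ and $M=\mu_1$ on its complement in $A$. A truncation has eigenvalue $(p+\mu)/2$ on both vectors $z_b=z\otimes|b\rangle$, and $\mu_1$ on $s-2$ further directions. The path projector on the complement of $z$, with $t=s-2$ and $x=(s-2)/(s-1)$, gives a reachable truncation.

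**Second qubit.** Now $\rho'$ has eigenvalue $p/2-\mu/4$ on each $z_b\otimes|0\rangle$, and $\mu/4$ on each $z_b\otimes|1\rangle$. Take $M=3\mu/4$ on the $z_b$ and $M=\mu_1$ elsewhere. The vectors $z_b\otimes|1\rangle$ receive eigenvalue $\mu<\mu_1$, so every truncation discards them.

A truncation therefore has eigenvalue $(p+\mu)/2$ on both $z_{b0}=z_b\otimes|0\rangle$, and $\mu_1$ on $s-2$ further directions. The state $\sigma_{k-1}\otimes|0\rangle\langle0|$ is a reachable truncation.

**Third qubit.** Now $\rho'=p'z'z'^\dagger$, where $z'=(z_{00}\otimes|0\rangle+z_{10}\otimes|1\rangle)/\sqrt2$. Take $M=\mu'I$. The truncations are $p'z'z'^\dagger+\mu'\Pi'$, where $\Pi'$ has rank $s$ and its range contains $z'$.

To find a reachable one, use the path from $v_0=z_{00}$ to $v_{s-1}=z_{10}$ through the other $s-2$ directions, with $x=3\mu/(4\mu')-1/2\in[0,1]$. Its vectors are orthogonal to $z'$. Let $\Pi'$ be the path projector plus $z'z'^\dagger$. The partial trace of this truncation is diagonal, with end and interior entries
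$$\frac{p'+\mu'}2+\mu'x=\frac{p+\mu}2,\qquad\mu'\Big(1+\frac{1-2x}{s-2}\Big)=\mu_1 .$$
These are the eigenvalues of $\sigma_{k-1}$, as required.

**Fourth qubit.** Now $\rho'=p'z'z'^\dagger\otimes|0\rangle\langle0|$. With $M=\mu'I$, the state $\sigma_{k-1}\otimes|0\rangle\langle0|$ is a reachable truncation. Every truncation satisfies (E1) with $p'$ and $\mu'$.

Thus each block multiplies $1-p=s\mu$ by $1+1/(2s)$, whichever minimizers are chosen. Stop when $p<1/2$ or after $\lfloor(n-2m-1)/4\rfloor$ blocks, and set the remaining target qubits to $|0\rangle$. At the last block boundary, monotonicity of fidelity gives
$$F(\sigma_n,\rho)^2\le F(\sigma_k,\rho_k)^2\le\operatorname{Tr}\Pi\rho_k=p .$$
This is the claimed bound for $r=4$.

### 2. General $r$ and the remaining claims

Put $R=r/4$ and $s'=s/R\ge4$. Among the $m$ target qubits that follow the first, let $\log_2R$ be maximally entangled with the last $\log_2R$ qubits of the chain. There is room for this, because at least $m$ qubits follow the blocks. All Schmidt ranks are now at most $4R=r$.

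Run the argument above with $s'$ in place of $s$. Every eigenvalue is divided by $R$ and every multiplicity is multiplied by $R$. Direct sums of $R$ copies of the constructions above supply the reachable truncations. The growth factor per block becomes $1+1/(2s')=1+r/(8s)$.

Only layers $k\le n-m$ were used. For these, the tapered widths of [1] allow the same states $\sigma_k$, because $\operatorname{rank}\sigma_k\le2^k$ holds automatically. So the bound also holds for that schedule.

Finally, the first layer has $f(0)=2\varepsilon_0$ and $f\ge0$. By (2), $|f'(0)|\le\sqrt{96\varepsilon_0}$. Expanding $f(t)+f(-t)\ge0$ at $t=\varepsilon_0^{1/3}$ gives $f''(0)\ge-31\varepsilon_0^{1/3}$. Hence the layer is $31\varepsilon_0^{1/3}$-stationary. ∎
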